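\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\calL}{\mathcal L}
\newcommand{\calS}{\mathcal S}
\newcommand{\calT}{\mathcal T}
\newcommand{\calU}{\mathcal U}
\newcommand{\calY}{\mathcal Y}
\newcommand{\Db}{\bar\Delta}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Worst-Case Convergence Exponent of Adaptive POD Optimization for Coefficients Smooth in Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
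Kartmann and Volkwein gave a convergence theorem, without a rate, for an adaptive POD algorithm for unconstrained, coercive linear-quadratic parabolic control problems. We assume that the eigenvalues associated with the state spaces grow at least like $j^{2/d}$, as on a bounded $d$-dimensional Lipschitz domain. If the operators are smooth in time and the spatial operator has sector angle $\theta$, we bound the error after $n$ steps by $(c/(\beta n^{\gamma}))^n$ times the initial error estimator, for every $\gamma<\gamma_*=\min\{2/d,1-2\theta/\pi\}$. Here $\beta$ is the control cost. For $0<\theta<\pi/2$ and POD spaces of maximal rank, no larger exponent holds uniformly, even for time-invariant problems. For coefficients that are only measurable in time, we obtain a smaller positive exponent. The upper bounds also hold for suitably truncated, finite-dimensional reduced spaces.
\end{abstract}

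\section{Introduction}

This paper is concerned with the number of full-order solves that adaptive model order reduction needs for the optimal control problem (OCP)
\begin{subequations}\label{ocp}
\begin{equation}
\min J(y,u):=\int_0^T\tfrac12|C(t)y(t)-y_d(t)|_H^2+\tfrac\beta2|u(t)|_U^2\dd t
\end{equation}
subject to
\begin{equation}\label{state}
\partial_ty(t)+A(t)y(t)=Bu(t)\in V'\quad\text{in }(0,T),\qquad y(0)=y_0.
\end{equation}
\end{subequations}
The precise setting is given in Sections~\ref{sec:not} and~\ref{sec:models}. Kartmann and Volkwein \cite{KV} solve \eqref{ocp} by the following iteration. The state and adjoint of the full-order model (FOM) at the current control $u_k$ are added to a snapshot set. Proper orthogonal decomposition (POD) of this set gives a reduced-order model (ROM), whose optimal control is $u_{k+1}$. The iteration stops once an \emph{a posteriori} bound $\Db(u_k)$ for the distance to the optimal control $\bar u$ is at most $\varepsilon$. Their main theorem \cite[Theorem~14]{KV} states, for POD spaces of maximal rank, that $u_k\to\bar u$ and that the iteration terminates if $\varepsilon>0$. It does not bound the number of steps.

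Our first main result is such a bound. Suppose that $A$ is coercive and that the eigenvalues of the pair $V\subset H$ grow at least like $j^{2/d}$. If $A$ and $C$ are smooth in time and $A(t)$ has sector angle $\theta$, then
\begin{equation}\label{intro}
|u_n-\bar u|\le\Db(u_n)\le\Big(\frac{c}{\beta n^\gamma}\Big)^n\Db(u_0)
\quad\text{for every }0<\gamma<\gamma_*:=\min\Big\{\frac2d,\,1-\frac{2\theta}\pi\Big\}.
\end{equation}
The constant is independent of $n$, $\beta$, $y_0$, $y_d$ and $u_0$. Our second main result is that $\gamma_*$ is the exact worst-case exponent of the algorithm of \cite{KV} for all $d>0$ and $0<\theta<\pi/2$.

Updating a POD basis at the latest suboptimal control goes back to Afanasiev and Hinze \cite{AH}. Convergence results for POD with basis updates were obtained by Kunisch and M\"uller \cite{KM}, and the error bound $\Db$ is that of Tr\"oltzsch and Volkwein \cite{TV}. The observation that Hermite interpolation at earlier iterates turns a subspace method into a superlinearly convergent quasi-Newton method appears in \cite{KMMM,ABMSV}. Those results are local and concern finitely many optimization variables. For the conjugate gradient method, superlinear rates in terms of singular values go back to Winther \cite{Wi}. For \eqref{ocp}, these singular values reflect the space-time dimension $d+2$, whereas \eqref{intro} involves only $d$. We are not aware of a published rate or lower bound for the algorithm of \cite{KV}.

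Several of our tools are borrowed. Coercivity by means of the Hilbert transform in time is due to Kaplan \cite{Ka}; see \cite{AE,DZ} for its use in maximal regularity. Lemma~\ref{lem:sector} is a form of relaxed quasi-orthogonality, a notion introduced by Feischl \cite{Fe} and developed in \cite{Ga,FN}. We prove the form we need by Stein's method of analytic families \cite{St}. Our volume argument follows the analysis of greedy algorithms in \cite{DPW}, and Lemma~\ref{lem:kernel} uses Angenent's parameter trick \cite{An}. The lower bounds use the tridiagonal examples of complexity theory \cite{Ne} and the power weights behind Babenko's conditional bases \cite{Ba}.

In summary, the contributions are the following.
\begin{itemize}
\item We prove \eqref{intro} under the assumptions above, and the same estimate with a smaller positive exponent without time regularity (Theorem~\ref{thm:main}). Both hold for maximal rank and for a finite-rank truncation rule.
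\item For maximal rank and $0<\theta<\pi/2$, we show that $\gamma_*$ cannot be increased (Theorem~\ref{thm:lower}). On a class of time-invariant problems with fixed constants, the worst-case number of steps is $(\gamma_*^{-1}+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ (Corollary~\ref{cor:count}).
\item On the same class, no unpreconditioned gradient method has an exponent above $2/(d+2)$ (Theorem~\ref{thm:krylov}). This is smaller than $\gamma_*$ whenever $\theta<\pi d/(2d+4)$.
\end{itemize}
Section~\ref{sec:models} introduces the models, and Section~\ref{sec:est} contains estimates for nested reduced spaces. The algorithm is analyzed in Section~\ref{sec:alg}. The lower bounds follow in Section~\ref{sec:lower}.

\subsection{Setting and notation}\label{sec:not}

The Hilbert spaces $U,V,H$ are real and separable, and the embedding $V\subset H$ is dense and compact. We fix an orthonormal basis $(\varphi_j)$ of $H$ that is orthogonal in $V$, with $\mu_j:=|\varphi_j|_V^2$ nondecreasing. If $j>\dim V$, we put $\mu_j=\infty$. We write $\calU=L^2(0,T;U)$ and $W(0,T)=L^2(0,T;V)\cap H^1(0,T;V')$. The Riesz map of $X$ is $\mathcal J_X$, and $\Pi_W^X$ is the $X$-orthogonal projection onto $W$. Subscripts of norms and inner products are omitted when the space is clear. Spaces are complexified where needed, $\hat z$ is the unitary Fourier transform in time, and $\sigma_j(K)$ is the $j$-th singular value of $K$.

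\section{Full-order and reduced-order models}\label{sec:models}

\subsection{Full-order model (FOM)}

The following three assumptions are always in force. The first two are those of \cite{KV}.
\begin{itemize}
\item[] \textbf{(A1)}: $A\in L^\infty(0,T;\calL(V,V'))$ satisfies $|A(t)|\le M$ and $\ip{A(t)v,v}\ge\eta|v|_V^2$ with $\eta>0$.
\item[] \textbf{(A2)}: $B\in\calL(U,V')$, $C\in L^\infty(0,T;\calL(H,H))$, $y_0\in H$, $y_d\in L^2(0,T;H)$ and $\beta>0$.
\item[] \textbf{(A3)}: $\mu_j\ge c_\mu j^{2/d}$ for all $j$, with $c_\mu,d>0$.
\end{itemize}
Measurability of operators is meant in the weak sense. The sharp exponent requires one more assumption.
\begin{itemize}
\item[] \textbf{(A4)}: $A$ and $C$ are $C^\infty$ on $[0,T]$ in operator norm, and $\theta\in[0,\pi/2)$, $\lambda\ge0$ are such that
\[
|\im\ip{A(t)v,\bar v}|\le\tan\theta\,\big(\re\ip{A(t)v,\bar v}+\lambda|v|_H^2\big)
\]
for all $t\in[0,T]$ and all $v$ in the complexification of $V$.
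\end{itemize}

\begin{remark}
By the min-max principle, (A3) holds with one constant for all closed subspaces $V\subset H^1(\Omega)$, including finite element spaces, if $\Omega\subset\R^d$ is a bounded Lipschitz domain and $H$ is the $L^2$-closure of $V$. The sector condition always holds with $\theta=\arccos(\eta/M)$ and $\lambda=0$. For symmetric diffusion with bounded convection and reaction coefficients, Young's inequality gives it for every $\theta>0$ and a suitable $\lambda$.
\end{remark}

We treat two cases in parallel, each with a dimension $D$ and a limit exponent $\hat\gamma\le2/D$:
\begin{align*}
&\text{\emph{measurable case}, (A1)--(A3):}&&D=d+2,&&\hat\gamma=\gamma_0:=\min\Big\{\frac2{d+2},\frac2\pi\arctan\frac\eta{2M}\Big\},\\
&\text{\emph{smooth case}, (A1)--(A4):}&&D=d,&&\hat\gamma=\gamma_*.
\end{align*}
Constants $c$, and those implied by $\lesssim$, may depend on $T,d,c_\mu,\eta,M$, on bounds for $B$ and $C$, and on the exponents chosen in the statement. In the smooth case they may also depend on $\theta$, $\lambda$ and bounds for the derivatives of $A$ and $C$. They never depend on $\beta,y_0,y_d,u_0$, the step number or the reduced spaces.

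Let $y(u)\in W(0,T)$ solve \eqref{state}, and let $p(u)\in W(0,T)$ solve
\[
-\partial_tp+A'p=C^*(Cy(u)-y_d),\qquad p(T)=0.
\]
The functional $\hat J(u)=J(y(u),u)$ has the gradient $\nabla\hat J(u)=\beta u+\mathcal J_U^{-1}B'p(u)$. It is $\beta$-strongly convex, so its minimizer $\bar u$ satisfies
\begin{equation}\label{apost}
|u-\bar u|\le\Db(u):=\beta^{-1}|\nabla\hat J(u)|\qquad\text{for all }u\in\calU.
\end{equation}

\subsection{Reduced-order model (ROM)}

Let $W\subset V$ be a closed subspace and $H_W$ its closure in $H$. The reduced state and adjoint belong to $L^2(0,T;W)\cap H^1(0,T;W')$ and solve the equations above in $W'$, with initial value $\Pi^H_{H_W}y_0$. For well-posedness and Galerkin convergence see \cite[Chapter~XVIII]{DL}. We allow $\dim W=\infty$, since the maximal POD rank can be infinite. The reduced optimal control takes values in $\mathcal J_U^{-1}B'W$. Restricting the controls to the closure of this space therefore does not change it \cite[Lemma~3]{KV}, and it suffices to study the state-reduced problem.

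We consider nested closed subspaces $\{0\}=V_0\subset V_1\subset\cdots\subset V$ and denote the reduced cost for $W=V_k$ by $\hat J_k$. Let $\calS$ and $\calS_k$ be the full and reduced control-to-state operators for $y_0=0$. With $G=C\calS$ and $G_k=C\calS_k$, regarded as operators into $L^2(0,T;H)$, the Hessians of $\hat J$ and $\hat J_k$ are
\[
Q=\beta I+G^*G,\qquad Q_k=\beta I+G_k^*G_k.
\]

\subsection{Space-time formulation}

In the measurable case we extend $A$ to $\R$ by $\eta\mathcal J_V$. In the smooth case we blend a Seeley extension \cite{Se} with $\eta\mathcal J_V$ by a cutoff near $[0,T]$. This gives an extension with bounded derivatives that satisfies (A1) with $\eta/2$ and a larger $M$.

Let $\ip\omega$ be the largest power of two not exceeding $1+|\omega|$, and put $|x|_\omega^2=|x|_V^2+\ip\omega|x|_H^2$. We use the spaces
\[
Z=L^2(\R;V)\cap H^{1/2}(\R;H),\qquad Z^+=H^{1/2}(\R;V)\cap H^1(\R;H)
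\]
with the squared norms $\int|\hat z(\omega)|_\omega^2\dd\omega$ and $\int\ip\omega|\hat z(\omega)|_\omega^2\dd\omega$. Let $Z_W$ consist of the $W$-valued elements of $Z$, and put $Z_k=Z_{V_k}$. Projecting at each frequency gives
\begin{equation}\label{distZ}
\dist_Z(z,Z_W)^2=\int_\R\dist_\omega(\hat z(\omega),W)^2\dd\omega .
\end{equation}
On $Z$ we define
\[
a(y,z)=\int_\R i\omega\ip{\hat y,\hat z}_H\dd\omega+\int_\R\ip{Ay,z}\dd t,\qquad b(y,z)=a(y,z+\delta\mathcal Hz),
\]
where $\delta=\eta/(2M)$ and $\mathcal H$ is the Fourier multiplier $i\operatorname{sgn}\omega$.

\begin{lemma}\label{lem:Z}
The form $b$ is bounded and coercive, with sector angle at most $\pi/2-\arctan\delta$. For every closed $W\subset V$ and $f\in Z'$ there are unique $y,p\in Z_W$ with
\begin{equation}\label{var}
a(y,z)=f(z),\qquad a(z,p)=f(z)\qquad\text{for all }z\in Z_W,
\end{equation}
and $|y|_Z+|p|_Z\lesssim|f|_{Z'}$. In the smooth case, $|p|_{Z^+}\lesssim|f|_{L^2(\R;H)}$ for $f\in L^2(\R;H)$.
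\end{lemma}

\begin{proof}
Consider the equivalent norm $\|y\|^2=\int|\omega||\hat y|_H^2\dd\omega+M|y|_{L^2(\R;V)}^2$. Since $\eta-\delta M=\delta M$, we have
\[
b(y,y)\ge\delta\|y\|^2,\qquad|b(y,z)|\le\sqrt{1+\delta^2}\,\|y\|\|z\|.
\]
This gives the angle. The operator $I+\delta\mathcal H$ maps $Z_W$ onto itself, so the Lax--Milgram lemma yields the assertions on \eqref{var}.

In the smooth case, subtracting the equation for $p$ from its translate gives
\[
|p(\cdot+h)-p|_Z^2\lesssim\int_\R|e^{i\omega h}-1|^2\frac{|\hat f|_H^2}{\ip\omega}\dd\omega+\min\{h^2,1\}|p|_Z^2.
\]
Integrate against $h^{-2}\dd h$ and use $\int_\R|e^{i\omega h}-1|^2h^{-2}\dd h=2\pi|\omega|$.
\end{proof}

We call $y$ and $p$ the forward and backward solutions. Suppose that $f\in L^2(0,T;V')$ is extended by zero. The usual weak solution on $(0,\infty)$ with zero initial value, extended by zero, lies in $L^2(\R;W)\cap H^1(\R;W')\subset Z_W$. Hence it equals $y$. Likewise, $p$ is the usual backward solution and vanishes for $t>T$. In particular, we may regard $\calS$ and $\calS_k$ as uniformly bounded operators into $Z$.

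The even reflection $(Ep)(t)=p(|t|)$ is bounded on $H^s$ for $0\le s\le1$, and hence on $Z$ and $Z^+$. For $v\in\calU$, let $p\in Z$ be the backward solution with source $1_{(0,T)}C^*Gv$, and define
\[
\Phi v:=Ep.
\]
Then $\Phi\in\calL(\calU,Z)$. Because of the reflection, $\Phi v$ involves only the values of $p$ on $(0,T)$, which are the values available as snapshots.

\section{Error estimation for nested reduced spaces}\label{sec:est}

We begin by splitting the error of the reduced Hessian.

\begin{lemma}[Hessian error]\label{lem:hess}
For unit vectors $v,w\in\calU$,
\[
|\ip{(Q-Q_k)v,w}|\lesssim\dist_Z(\Phi v,Z_k)+\dist_Z(\Phi w,Z_k)+|(G-G_k)v|\,|(G-G_k)w|.
\]
\end{lemma}

\begin{proof}
With $F=G-G_k$ we have
\[
\ip{(Q-Q_k)v,w}=\ip{Gv,Fw}+\ip{Fv,Gw}-\ip{Fv,Fw}.
\]
Put $e=(\calS-\calS_k)w$ and let $p$ be as in the definition of $\Phi v$. Then $\ip{Gv,Fw}=a(e,p)$. The function $e$ vanishes for $t<0$, and $p-Ep$ vanishes for $t>0$. For $h>0$, mollification shows that $a(e(\cdot-h),p-Ep)=0$, because the supports are separated. Letting $h\to0$ and using Galerkin orthogonality, we obtain
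\[
\ip{Gv,Fw}=a(e,\Phi v-z)\qquad\text{for all }z\in Z_k.
\]
Since $|e|_Z\lesssim1$, this bounds the first term. The second is treated in the same way.
\end{proof}

The next two subsections show that the quantities in Lemma~\ref{lem:hess} are small for most $k$.

\subsection{Increments of the reduced models}

The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:sector}
Let $b$ be a bounded coercive form on a Hilbert space $X$ whose sesquilinear extension satisfies $|\im b(x,x)|\le\tan\vartheta\,\re b(x,x)$, where $0\le\vartheta<\pi/2$. Let $P_k$ be the Galerkin projections onto nested closed subspaces $X_k$, so that $b(x-P_kx,z)=0$ for $z\in X_k$. Let $K$ be an operator from $X$ to a Hilbert space with $\sigma_j(K)\le c_Kj^{-1/D}$. Then, for $0<\gamma<\min\{2/D,1-2\vartheta/\pi\}$,
\[
\sum_{k=1}^n|K(P_{k+1}-P_k)|^2\le c\,n^{1-\gamma}.
\]
Here $c$ depends only on $c_K,D,\vartheta,\gamma$ and the constants of $b$.
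\end{lemma}

The restriction operator $K_T:Z\to L^2(0,T;H)$ satisfies
\begin{equation}\label{KT}
\sigma_j(K_T)\lesssim j^{-1/(d+2)}.
\end{equation}
To see this, project onto $\varphi_1,\dots,\varphi_m$ and average over $L=\lceil m^{2/d}\rceil$ equal time intervals. The two squared errors are bounded by
\[
\mu_{m+1}^{-1}|z|_Z^2\qquad\text{and}\qquad\frac TL\iint\frac{|z(t)-z(s)|_H^2}{|t-s|^2}\dd s\dd t\lesssim L^{-1}|z|_Z^2 .
\]
Thus rank $O(m^{(d+2)/d})$ gives error $O(m^{-1/d})$.

\begin{lemma}\label{lem:incr}
Put $\nu_k=|G_{k+1}-G_k|$. In both cases, $\sum_{k=1}^n\nu_k^2\lesssim n^{1-\gamma}$ for $0<\gamma<\hat\gamma$.
\end{lemma}

\begin{proof}
In the measurable case, $G_k=CK_TP_k\calS$, where $P_k$ is the $b$-Galerkin projection onto $Z_k$. The claim follows from \eqref{KT} and Lemmas~\ref{lem:Z} and~\ref{lem:sector}.

In the smooth case, let $P_k(t):V\to V_k$ be the Galerkin projection of the stationary form $A(t)+\lambda I$. Put $F_k(t)=P_{k+1}(t)-P_k(t)\in\calL(V,H)$ and fix $\gamma'\in(\gamma,\gamma_*)$. Lemma~\ref{lem:sector} and (A3) give $\sum_{k\le n}|F_k(t)|^2\lesssim n^{1-\gamma'}$ for each $t\in[0,T]$. By coercivity, every derivative of $F_k$ is bounded uniformly in $k$. Lagrange interpolation of degree $m-1$ on $N$ equal subintervals therefore yields
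\[
\sum_{k=1}^n\sup_t|F_k(t)|^2\le c_m\big(Nn^{1-\gamma'}+nN^{-2m}\big).
\]
For $N=\lceil n^{\gamma'-\gamma}\rceil$ and a sufficiently large fixed $m$, this is $O(n^{1-\gamma})$.

It remains to show $\nu_k\lesssim\sup_t|F_k(t)|$, which is a parabolic duality argument. Let $e=(\calS_{k+1}-\calS_k)w$ with $|w|=1$. On $(0,T)$ put $\tilde e=(I-P_k)e=F_ke$. Let $p\in Z_k$ be the backward solution with source $1_{(0,T)}e$. By Lemma~\ref{lem:Z}, $|p|_{H^1(\R;H)}\lesssim|e|_{L^2(0,T;H)}$. By density, the equation for $p$ extends to
\[
\int_\R-\ip{z,\partial_tp}_H+\ip{Az,p}\dd t=\int_0^T\ip{e,z}_H\dd t\qquad\text{for all }z\in L^2(\R;V_k).
\]
Take $z=1_{(0,T)}(e-\tilde e)$. The contribution of $e$ to the left side is $a(e,p)=0$, since $e$ vanishes for $t<0$ and $p$ for $t>T$. Moreover, $\ip{A\tilde e,p}=-\lambda\ip{\tilde e,p}_H$. Hence
\[
|e|_{L^2(0,T;H)}^2=\int_0^T\ip{\tilde e,e+\partial_tp+\lambda p}_H\dd t\lesssim|\tilde e|_{L^2(0,T;H)}|e|_{L^2(0,T;H)}.
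\]
Finally, $|\tilde e|_{L^2(0,T;H)}\lesssim\sup_t|F_k(t)|$ because $|e|_Z\lesssim1$.
\end{proof}

\subsection{Approximation of the adjoint snapshots}

The next lemma is the reason why time does not contribute to the dimension in the smooth case.

\begin{lemma}\label{lem:kernel}
Assume \emph{(A4)}. Let $x\in H$ with $|x|_H=1$, $\epsilon\in(0,1/2]$ and $\kappa>0$. There is a subspace $X\subset V$ with $\dim X\lesssim\epsilon^{-\kappa}$ such that, for every $g\in L^2(0,T)$, the solution of $\partial_ty+Ay=g(t)x$, $y(0)=0$, satisfies
\[
|(I-\Pi_X^V)y|_{L^2(0,T;V)}\lesssim\epsilon|g|_{L^2(0,T)}.
\]
The same statement holds for the backward equation.
\end{lemma}

\begin{proof}
We have $y(t)=\int_0^tY(t,s)g(s)\dd s$, where $Y(\cdot,s)$ solves the homogeneous equation with $Y(s,s)=x$. For $(s,q)\in[0,T]\times[1,2]$, the function $z(\tau)=Y(s+q\tau,s)$ solves
\[
\partial_\tau z+qA(s+q\tau)z=0,\qquad z(0)=x.
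\]
The associated operator $W(0,T)\to L^2(0,T;V')\times H$ depends smoothly on $(s,q)$ and has a uniformly bounded inverse. Since $W(0,T)\subset C([0,T];H)$, the functions $Y_\ell(s,q)=Y(s+q\ell,s)$ are smooth with values in $H$, with bounds independent of $\ell\in(0,T]$. The identity
\[
Y_\ell=-\ell^{-1}A(s+q\ell)^{-1}\partial_qY_\ell
\]
shows that their derivatives of order $m$ are bounded in $V$ by $c_m/\ell$.

For each $\ell=2^j\epsilon^2T\le T$ with $j\ge0$, approximate $Y_\ell$ by Taylor polynomials of degree $m-1$ on an $N\times N$ grid, where $N=\lceil\epsilon^{-3/m}\rceil$. Let $X$ be the span of all their coefficients. For large $m$,
\[
\dim X\lesssim\epsilon^{-6/m}\log(1/\epsilon)\lesssim\epsilon^{-\kappa},\qquad\dist_V(Y(t,s),X)\lesssim\epsilon\quad\text{if }\epsilon^2T\le t-s\le T.
\]
By the Cauchy--Schwarz inequality and the energy estimate, the part of $y$ coming from $t-s<\epsilon^2T$ has squared $L^2(0,T;V)$-norm at most
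\[
\epsilon^2T\int_0^Tg(s)^2\int_s^T|Y(t,s)|_V^2\dd t\dd s\lesssim\epsilon^2|g|^2.
\]
The backward equation is covered by reversing time.
\end{proof}

\begin{lemma}\label{lem:width}
Let $\rho\in(0,1/2]$ and $\kappa>0$. There is a subspace $\calY\subset Z$ with $\dist_Z(\Phi v,\calY)\lesssim\rho|v|$ for all $v\in\calU$ such that
\begin{itemize}
\item[a)] in the measurable case, $\dim\calY\lesssim\rho^{-(d+2)/2}$;
\item[b)] in the smooth case, $\calY=\{z\in Z_X:\hat z(\omega)=0\text{ for }|\omega|>\rho^{-2}\}$, where $X\subset V$ and $\dim X\lesssim\rho^{-d/2-\kappa}$.
\end{itemize}
\end{lemma}

\begin{proof}
a) The operator $\Phi$ is a product of bounded operators that contains both $K_T$ and its dual. By \eqref{KT}, $\sigma_j(\Phi)\lesssim j^{-2/(d+2)}$.

b) Let $m=\lceil\rho^{-d/2}\rceil$, so that $\mu_{m+1}^{-1}\lesssim\rho$. By smoothness, $C^*C$ is uniformly within $\rho$ of a piecewise polynomial in $t$ with $O(\rho^{-\kappa})$ operator coefficients. Let $F\subset H$ be spanned by $\varphi_1,\dots,\varphi_m$ and their images under these coefficients. Then $\dim F\lesssim\rho^{-d/2-\kappa}$.

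For $|v|=1$, split $f=C^*C\calS v$ on $(0,T)$ into $f_1=\Pi_F^Hf$ and $f_2=f-f_1$. Let $p_1,p_2$ be the corresponding backward solutions. By construction,
\[
|f_2|_{L^2(0,T;H)}\lesssim\rho+\mu_{m+1}^{-1/2}\lesssim\rho^{1/2}.
\]
Since $f_2(t)$ is orthogonal to $\varphi_1,\dots,\varphi_m$, its $V'$-norm gains another factor $\mu_{m+1}^{-1/2}$. Thus $|Ep_2|_Z\lesssim\rho$.

Apply Lemma~\ref{lem:kernel} to each vector of an $H$-orthonormal basis of $F$, with $\epsilon=\rho^2(\dim F)^{-1/2}$. Let $X$ be the sum of the resulting spaces. It is independent of $v$ and, as $\kappa$ was arbitrary, has the required dimension. We obtain $|(I-\Pi_X^V)Ep_1|_{L^2(\R;V)}\lesssim\rho^2$, and Lemma~\ref{lem:Z} gives $|Ep_1|_{Z^+}\lesssim1$. Let $z\in\calY$ be the truncation of $\Pi_X^VEp_1$ to the frequencies $|\omega|\le\rho^{-2}$. Then
\[
|Ep_1-z|_Z^2\lesssim\rho^2|Ep_1|_{Z^+}^2+\rho^{-2}|(I-\Pi_X^V)Ep_1|_{L^2(\R;V)}^2\lesssim\rho^2.\qedhere
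\]
\end{proof}

We can now count how often an adjoint snapshot is far from the earlier spaces.

\begin{lemma}\label{lem:count}
Let $v_k\in\calU$, $1\le k\le n$, be unit vectors with $\dist_Z(\Phi v_k,Z_{k+1})\le2^{-k}$. Put $\xi_k=\dist_Z(\Phi v_k,Z_{k-1})$. In both cases, for every $\kappa>0$ there is a constant $c$ with
\[
\#\{k:\xi_k>c\rho\}\le c\,\rho^{-D/2-\kappa}\qquad\text{for all }\rho\in(0,1/2].
\]
\end{lemma}

\begin{proof}
We first record a volume bound. Let $X$ be a finite-dimensional subspace of a real or complex Hilbert space. Suppose that $x_1,\dots,x_N$ satisfy
\begin{equation}\label{vol}
|x_i|\le1,\qquad\dist(x_i,X)\le\rho,\qquad\dist(x_i,\linspan(x_1,\dots,x_{i-1}))\ge4\rho.
\end{equation}
Their volume, that is, the square root of their Gram determinant, is at least $(4\rho)^N$. The operator $\rho\Pi_X+I-\Pi_X$ multiplies volumes by at least $\rho^{\dim X}$ and maps each $x_i$ to a vector of length at most $\sqrt2\rho$. Hence $(2\sqrt2)^N\le\rho^{-\dim X}$, and
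\begin{equation}\label{volN}
N\le\dim X\,\log(1/\rho).
\end{equation}

Discard the $O(\log(1/\rho))$ indices with $2^{-k}>\rho$. For the others put $z_k=c_1^{-1}\Pi^Z_{Z_{k+1}}\Phi v_k$. By Lemma~\ref{lem:width}, the constant $c_1\ge1$ can be chosen such that $|z_k|_Z\le1$ and $\dist_Z(z_k,\calY)\le\rho$. We count the indices with $\xi_k>7c_1\rho$. They satisfy $\dist_Z(z_k,Z_{k-1})>6\rho$.

In the measurable case, consider such indices of one parity. Since $z_j\in Z_{k-1}$ for $j\le k-2$, the vectors $z_k$ satisfy \eqref{vol} with the subspace $\calY$. The claim follows from \eqref{volN}.

In the smooth case, let $X$ be the space from Lemma~\ref{lem:width}~b). The frequencies $|\omega|>\rho^{-2}$ contribute at most $\rho^2$ to $|z_k|_Z^2$. By \eqref{distZ},
\[
\int_{|\omega|\le\rho^{-2}}\dist_\omega(\hat z_k,V_{k-1})^2\dd\omega>35\rho^2>16\int_\R\rho^2|\hat z_k|_\omega^2+\dist_\omega(\hat z_k,X)^2\dd\omega.
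\]
Choose $\omega_k$ with $|\omega_k|\le\rho^{-2}$ at which the corresponding strict inequality holds for the integrands and $\hat z_k(\omega_k)\in V_{k+1}$. Rescale this vector to $x_k$ with
\[
\rho^2|x_k|_{\omega_k}^2+\dist_{\omega_k}(x_k,X)^2=\rho^2.
\]
Then $\dist_{\omega_k}(x_k,V_{k-1})>4\rho$. Group the indices by their parity and by the value of $\ip{\omega_k}$. There are $O(\log(1/\rho))$ groups. Within each group the norm $|\cdot|_{\omega_k}$ is fixed and \eqref{vol} holds. The total count is thus $O(\dim X\log^2(1/\rho))$, which proves the claim because $\kappa$ is arbitrary.
\end{proof}

\section{Adaptive state and control reduction}\label{sec:alg}

\subsection{Construction of the reduced spaces}

Algorithm~\ref{alg} is the method of \cite{KV} with some freedom in the choice of the spaces. We write
\[
g_k=\nabla\hat J(u_k),\qquad s_k=u_k-u_{k-1},\qquad S_{k+1}=\{y(u_j),p(u_j):0\le j\le k\},
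\]
and require of $V_{k+1}$ that
\begin{subequations}\label{trunc}
\begin{align}
|g_k-\nabla\hat J_{k+1}(u_k)|&\le2^{-k-1}(1+\beta)^{-1}|g_k|&&(k\ge0),\label{T1}\\
|(G-G_{k+1})s_k|+\dist_Z(\Phi s_k,Z_{k+1})&\le2^{-k}|s_k|&&(k\ge1).\label{T2}
\end{align}
\end{subequations}
These conditions involve no further FOM solves. Indeed, $Gs_k=C(y(u_k)-y(u_{k-1}))$, and $\Phi s_k$ is the reflection of $p(u_k)-p(u_{k-1})$.

\begin{algorithm}[ht]
\caption{(Adaptive POD optimization)}\label{alg}
\begin{algorithmic}[1]
\Require $u_0\in\calU$, tolerance $\varepsilon\ge0$, and $V_0=\{0\}$.
\For{$k=0,1,2,\dots$}
\State Compute $y(u_k)$ and $p(u_k)$. If $\Db(u_k)\le\varepsilon$, return $u_k$.
\State Choose a closed subspace $V_{k+1}\supset V_k$ of $V$ that satisfies \eqref{trunc}.
\State Let $u_{k+1}$ solve the control- and state-reduced OCP for $V_{k+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:pod}
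Each of the following choices is admissible in Algorithm~\ref{alg}.
\begin{itemize}
\item[a)] $V_{k+1}$ is the POD space of maximal rank for $S_{k+1}$, as in \cite{KV}.
\item[b)] $V_{k+1}$ is spanned by $V_k$ and a sufficiently large finite number of leading POD modes of $S_{k+1}$.
\end{itemize}
\end{lemma}

\begin{proof}
a) The maximal POD space $W$ is the closed range of $v\mapsto\sum_{s\in S_{k+1}}\int_0^T\ip{s,v}_Vs\dd t$. The kernel of this self-adjoint operator consists of the vectors orthogonal to almost all snapshot values. Thus $W$ is the smallest closed subspace containing these values, and the spaces are nested. By continuity of the states in $H$, also $y_0\in H_W$. By uniqueness, the snapshots coincide with the reduced states and adjoints at $u_0,\dots,u_k$. Hence both left sides in \eqref{trunc} vanish.

b) As the number of modes grows, the spaces exhaust a dense subspace of $W$. By Galerkin convergence, and by dominated convergence in \eqref{distZ}, the left sides in \eqref{trunc} tend to zero. The right sides are positive. Indeed, $g_0,\dots,g_k\ne0$, and \eqref{T1} in the previous step gives $\nabla\hat J_k(u_{k-1})\ne0$, so that $s_k\ne0$.
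\end{proof}

\subsection{Convergence analysis}

\begin{theorem}[Convergence rate of Algorithm~\ref{alg}]\label{thm:main}
Suppose that either
\begin{itemize}
\item[a)] \emph{(A1)--(A3)} hold and $0<\gamma<\min\{\frac2{d+2},\frac2\pi\arctan\frac\eta{2M}\}$, or
\item[b)] \emph{(A1)--(A4)} hold and $0<\gamma<\min\{\frac2d,1-\frac{2\theta}\pi\}$.
\end{itemize}
Then there is a constant $c$, independent of $n,\beta,y_0,y_d$ and $u_0$, such that every iterate $u_n$, $n\ge1$, satisfies
\begin{equation}\label{rate}
|u_n-\bar u|\le\Db(u_n)\le\Big(\frac c{\beta n^\gamma}\Big)^n\Db(u_0).
\end{equation}
In particular, for fixed $\beta$ and bounded $\Db(u_0)$, the algorithm stops after at most
\[
\big(\gamma^{-1}+o(1)\big)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}
\]
steps as $\varepsilon\to0$.
\end{theorem}

\begin{proof}
We may assume $g_0,\dots,g_n\ne0$. If the algorithm stops at $u_n$, we put $V_{n+1}=V$ for the purpose of the proof. Let $r_k=g_k-\nabla\hat J_{k+1}(u_k)$. The gradients are affine and $\nabla\hat J_k(u_k)=0$ for $k\ge1$. Therefore
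\begin{equation}\label{secant}
Q_{k+1}s_{k+1}=r_k-g_k\quad(k\ge0),\qquad g_k=r_{k-1}+(Q-Q_k)s_k\quad(k\ge1).
\end{equation}
By \eqref{T1}, $|r_k|\le|g_k|/2$. The first identity thus gives $|s_1|\le\frac32\Db(u_0)$ and $|g_{k-1}|\lesssim(1+\beta)|s_k|$. In particular, $s_k\ne0$. Using \eqref{T1} again, together with the second identity, we find successively
\begin{equation}\label{gs}
|r_{k-1}|\lesssim2^{-k}|s_k|,\qquad|g_k|\lesssim|s_k|,\qquad|r_k|\lesssim2^{-k}|s_k|.
\end{equation}
Put $v_k=s_k/|s_k|$. Testing \eqref{secant} with $v_{k+1}$ and using $Q_{k+1}\ge\beta I$, we obtain
\[
\beta|s_{k+1}|\le\big(|\ip{(Q-Q_k)v_k,v_{k+1}}|+c2^{-k}\big)|s_k|\qquad(1\le k<n).
\]
Condition \eqref{T2} gives
\[
|(G-G_k)v_k|\le\nu_k+2^{-k},\qquad|(G-G_k)v_{k+1}|\le\nu_k+\nu_{k+1}+2^{-k}.
\]
With $\xi_k$ as in Lemma~\ref{lem:count}, Lemma~\ref{lem:hess} now yields
\begin{equation}\label{rec}
\beta|s_{k+1}|\le c\,q_k|s_k|,\qquad q_k:=\xi_k+\xi_{k+1}+\nu_k^2+\nu_{k+1}^2+2^{-k}.
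\end{equation}

Choose $\gamma'\in(\gamma,\hat\gamma)$ and $\kappa>0$ with $\gamma(D/2+\kappa)<1$. By Lemma~\ref{lem:incr}, at most $O(n^{1-\gamma'+\gamma})$ indices $k\le n$ have $\nu_k^2>n^{-\gamma}$. By \eqref{T2} and Lemma~\ref{lem:count} with $\rho=n^{-\gamma}/2$, at most $O(n^{\gamma(D/2+\kappa)})$ indices have $\xi_k>cn^{-\gamma}$. Consequently there is $\chi\in(0,1)$ such that $q_k\lesssim n^{-\gamma}$ for all but $O(n^\chi)$ indices $k<n$. For the remaining indices, $q_k\lesssim1$. Since $n^\chi\log n\lesssim n$, it follows that
\[
\prod_{k=1}^{n-1}q_k\le c^nn^{-\gamma n}.
\]
By \eqref{gs} and \eqref{rec},
\[
\Db(u_n)\lesssim\beta^{-1}|s_n|\le c^n\beta^{-n}n^{-\gamma n}|s_1|.
\]
Together with \eqref{apost} and $|s_1|\le\frac32\Db(u_0)$, this proves \eqref{rate}. Taking logarithms gives the bound on the number of steps.
\end{proof}

\begin{remark}
The proof does not use \cite[Theorem~14]{KV}, and it does not require $\bigcup_kV_k$ to be dense in $V$. For the two-dimensional heat equation tested in \cite[Section~5]{KV}, part b) gives \eqref{rate} for every $\gamma<1$, uniformly in the spatial finite element mesh.
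\end{remark}

\section{Lower bounds}\label{sec:lower}

Fix $T,d>0$ and $\theta\in(0,\pi/2)$. Let $\mathcal P$ be the class of problems with time-independent operators that satisfy (A1)--(A4) with
\[
\eta=\cos\theta,\quad M=2,\quad c_\mu=2^{-2/d},\quad\lambda=0,\quad|B|\le1,\quad|C|\le2.
\]
The spaces may vary within $\mathcal P$. Theorem~\ref{thm:main}~b) holds on $\mathcal P$ with a uniform constant.

For $\mu\ge1$, let $\calT_\mu$ be the solution operator on $L^2(0,T)$ of $y'+\mu y=g$, $y(0)=0$. It is compact. Hence, with $\sigma=|\calT_\mu|$, there are unit functions $f,g$ such that
\begin{equation}\label{triple}
\calT_\mu g=\sigma f,\qquad\calT_\mu^*f=\sigma g.
\end{equation}
Testing with a constant function shows $\sigma\gtrsim1/\mu$.

\subsection{Model problems for the adaptive algorithm}

\begin{theorem}[Sharpness of the exponent]\label{thm:lower}
Let $\gamma>\gamma_*$. There is $c>0$ with the following property. For all $n\ge1$ and $\beta>0$ there is a finite-dimensional problem in $\mathcal P$ with $\Db(0)=1$ for which Algorithm~\ref{alg}, with $u_0=0$, $\varepsilon=0$ and maximal POD rank, gives
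\[
|u_k-\bar u|\ge\Big(c\min\Big\{1,\frac1{\beta n^\gamma}\Big\}\Big)^n\qquad\text{for }0\le k\le n.
\]
\end{theorem}

\begin{proof}
For each $\rho\in(0,1/16]$ we construct a problem that meets all conditions of $\mathcal P$, except possibly the bound on $B$, and satisfies
\begin{equation}\label{goal}
|B|^2\le c_1\beta\rho n^\gamma,\qquad|G|^2\le4\beta,\qquad|u_k-\bar u|\ge\tfrac12\rho^n|\bar u|>0\quad(0\le k\le n).
\end{equation}
This suffices. The choice $\rho=\min\{1/16,(c_1\beta n^\gamma)^{-1}\}$ gives $|B|\le1$. Moreover $\Db(0)\le5|\bar u|$, and scaling $y_0$ and $y_d$ normalizes $\Db(0)$.

\medskip\noindent\emph{Case 1: $\gamma_*=2/d$.}
Let $H=U=\R^{n+1}$ with basis $e_1,\dots,e_{n+1}$. Put $\mu=(n+1)^{2/d}$, $|\cdot|_V^2=\mu|\cdot|_H^2$ and $A=\mu I$, and take $\sigma,f,g$ from \eqref{triple}. Let $N$ be the matrix with ones on the two diagonals adjacent to the main diagonal and zeros elsewhere, so that $|N|<2$. Define
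\[
C=(\tfrac12I-\tfrac14N)^{1/2},\quad B=b_0I,\quad\sigma^2b_0^2=\frac{4\beta\rho}{1-2\rho},\quad y_0=0,\quad y_d=f(t)C^{-1}e_1.
\]
Then $|B|_{\calL(U,V')}^2=b_0^2/\mu\lesssim\beta\rho\mu$ and $|G|^2\le\beta$.

Both $u_k$ and $y(u_k)$ take values in $V_k$. Since $C^2$ is tridiagonal, induction gives $V_k\subset\linspan(e_1,\dots,e_k)$. On the other hand, $\bar u=g(t)w$ with $(\beta I+\sigma^2b_0^2C^2)w=\sigma b_0e_1$. Thus $w$ is a nonzero multiple of
\[
(I-\rho N)^{-1}e_1=\sum_{m\ge0}\rho^mN^me_1.
\]
This vector has norm at most $2$ and last entry at least $\rho^n$. Hence \eqref{goal} holds.

\medskip\noindent\emph{Case 2: $\gamma_*=1-2\theta/\pi$.}
Here one output of the FOM vanishes identically, but no ROM built in the first $n$ steps reproduces this. Choose $\alpha\in(0,2\theta/\pi)$ with $1-\alpha\le\gamma$. Then choose $\kappa\in(0,1/2]$ with
\begin{equation}\label{kappa}
\cos(\alpha\pi/2)-2\kappa\ge(1+2\kappa)\cos\theta.
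\end{equation}

\emph{The state operator.}
Let $H$ have the orthonormal basis $\phi,\psi,e_1,\dots,e_n$, and put $R=\linspan(e_1,\dots,e_n)$. For $x\in R$ write $x(\omega)=\sum_kx_ke^{ik\omega}$. Define a norm $[\cdot]$ and a matrix $L$ on $R$ by
\[
[x]^2=\frac1{2\pi}\int_{-\pi}^\pi|1-e^{i\omega}|^\alpha|x(\omega)|^2\dd\omega,\qquad
\ip{Lx,z}=\frac1{2\pi}\int_{-\pi}^\pi(1-e^{-i\omega})^\alpha x(\omega)\overline{z(\omega)}\dd\omega.
\]
By the binomial series, $L$ is real and upper triangular with unit diagonal. Since $|\arg(1-e^{-i\omega})|\le\pi/2$,
\[
|\ip{Lx,z}|\le[x][z],\qquad\ip{Lx,x}\ge\cos(\alpha\pi/2)[x]^2.
\]
Put $\mathbf1=e_1+\dots+e_n$ and $x_0=0$. Parseval's identity and $|\mathbf1(\omega)|\lesssim\min\{n,1/|\omega|\}$ give
\begin{equation}\label{weights}
\sum_{k=1}^n|x_k-x_{k-1}|^2\le4[x]^2,\qquad[\mathbf1]^2\lesssim n^{1-\alpha}.
\end{equation}
Let $|a_1\phi+a_2\psi+x|_V^2=a_1^2+a_2^2+\mu[x]^2$, where $\mu$ is so large that $\mu[x]^2\ge(n+2)^{2/d}|x|_H^2$ on $R$. Then (A3) holds. Let $r=c_r\mathbf1$, with $c_r>0$ chosen such that $|r|_V=\kappa$. Define $A$ by
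\[
A\phi=\phi,\qquad A(\psi-r)=\psi-r,\qquad Ax=\mu Lx\quad(x\in R).
\]
This operator differs from $\operatorname{diag}(1,1,\mu L)$ by $v\mapsto\ip{v,\psi}(\mu Lr-r)$, which has norm at most $2\kappa$ in $\calL(V,V')$. Thus $|A|\le1+2\kappa$, and by \eqref{kappa} its coercivity constant is at least $(1+2\kappa)\cos\theta$. Hence (A1) and (A4) hold with the required constants. Note that $A^\top\phi=\phi$ and $A^\top\psi=\psi$.

\emph{The control operator.}
Write $\calT=\calT_1$ and take $\sigma,f,g$ from \eqref{triple} for this operator. For $1\le k\le n$ put
\[
r^{(k)}=c_r\sum_{j\ge k}e_j,\qquad m_k=1+|r^{(k)}|_H^2\in[1,2],\qquad\beta_k=\frac{\beta m_k^2}{\sigma^2},\qquad\tau=\frac{64\beta\rho}{\sigma^2}.
\]
Choose $h_0,\dots,h_n\in U=\R^{n+1}$ with the Gram matrix
\begin{equation}\label{gram}
\ip{h_k,h_k}=\tau,\qquad\ip{h_j,h_k}=(\beta_j+\tau)\rho^{j-k}\quad(0\le k<j\le n).
\end{equation}
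The off-diagonal row sums are at most $4\rho(4\beta/\sigma^2+\tau)\le\tau/2$. The spectrum of this matrix therefore lies in $[\tau/2,3\tau/2]$, and such vectors exist. With $h_{n+1}=0$, define
\begin{gather*}
y_0=\phi+\psi-r,\qquad Bu=\ip{h_0,u}y_0+B_Ru,\qquad B_Ru=c_r^{-1}\sum_{k=1}^n\ip{h_k-h_{k+1},u}e_k,\\
Cv=\ip{v,\phi}\phi+\ip{v,\phi-\psi}\psi,\qquad y_d=(e^{-t}+f(t))\phi.
\end{gather*}
Clearly $|C|\le2$. Summation by parts gives $\ip{B_Ru,x}=c_r^{-1}\sum_{k=1}^n(x_k-x_{k-1})\ip{h_k,u}$. By \eqref{weights},
\[
|B_R|_{\calL(U,V')}^2\le\frac{6\tau}{c_r^2\mu}=\frac{6\tau[\mathbf1]^2}{\kappa^2}.
\]
Since $|y_0|_{V'}\le2$, we conclude that $|B|^2\lesssim\beta\rho n^{1-\alpha}$.

\emph{The FOM.}
We have $y(u)=(e^{-t}+\calT\ip{h_0,u})y_0+y_R$, where $y_R'+\mu Ly_R=B_Ru$ and $y_R(0)=0$. Consequently
\[
Cy(u)-y_d=(\calT\ip{h_0,u}-f)\phi,\qquad\bar u=\frac{\sigma\,g(t)h_0}{\beta+\sigma^2\tau},\qquad|G|^2=\sigma^2\tau\le4\beta.
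\]
Every adjoint $p(u)$ takes values in $\linspan(\phi)$, and $p(0)$, the adjoint for the zero control, does not vanish identically.

\emph{The iterates.}
We show by induction that
\[
V_k=\linspan(\phi,\psi-r,e_1,\dots,e_{k-1})\qquad(1\le k\le n).
\]
This holds for $k=1$. Assume it for $k$. Then $V_k$ is $A$-invariant and contains $y_0$, so the reduced state solves $y'+Ay=\Pi_{V_k}^HBu$, $y(0)=y_0$. The vectors $\phi,\psi-r^{(k)},e_1,\dots,e_{k-1}$ form an $H$-orthogonal basis of $V_k$, and $\ip{B_Ru,r^{(k)}}=\ip{h_k,u}$. It follows that
\[
\ip{\Pi_{V_k}^HBu,\phi}=\ip{h_0,u},\qquad\ip{\Pi_{V_k}^HBu,\phi-\psi}=m_k^{-1}\ip{h_k,u}.
\]
Hence $\hat J_k(u)=\hat J(u)+\frac12m_k^{-2}|\calT\ip{h_k,u}|^2$. Its minimizer is $u_k=g(t)w_k$, where
\[
\Big(\beta I+\sigma^2h_0h_0^\top+\frac\beta{\beta_k}h_kh_k^\top\Big)w_k=\sigma h_0.
\]
Put $z_k=h_0-\rho^kh_k$. By \eqref{gram},
\[
\ip{h_k,z_k}=\beta_k\rho^k,\qquad\ip{h_j,z_k}=0\quad(j>k),\qquad0<\ip{h_0,z_k}\le\tau.
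\]
The first relation shows that $w_k=\sigma z_k/(\beta+\sigma^2\ip{h_0,z_k})$. The first two show that $B_Rw_k$ lies in $\linspan(e_1,\dots,e_k)$ and has a nonzero $e_k$-component. Since $L$ is upper triangular, the same is true of the trajectory $y_R$. Thus $V_{k+1}=V_k+\linspan(e_k)$, which completes the induction.

Finally, the coefficient of $h_k$ in $w_k$ has modulus at least $\sigma\rho^k/(\beta+\sigma^2\tau)$, while $\bar u$ involves only $h_0$. The lower spectral bound for \eqref{gram} gives $|u_k-\bar u|\ge\rho^k|\bar u|/\sqrt2$. This proves \eqref{goal}.
\end{proof}

\begin{corollary}[Worst-case number of steps]\label{cor:count}
Fix $\beta>0$. Let $N(\varepsilon)$ be the largest number of steps that Algorithm~\ref{alg} with maximal POD rank takes on a problem in $\mathcal P$ with $\Db(u_0)\le1$. Then
\[
\lim_{\varepsilon\to0}N(\varepsilon)\,\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}=\frac1{\gamma_*}=\max\Big\{\frac d2,\frac\pi{\pi-2\theta}\Big\}.
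\]
\end{corollary}

\begin{proof}
The upper limit follows from Theorem~\ref{thm:main}~b) as $\gamma\uparrow\gamma_*$. By \eqref{apost}, $N(\varepsilon)>n$ whenever the lower bound in Theorem~\ref{thm:lower} exceeds $\varepsilon$. Taking logarithms and letting $\gamma\downarrow\gamma_*$ gives the lower limit.
\end{proof}

\subsection{Comparison with gradient methods for the FOM}

We call an iteration a gradient method if $u_k\in u_0+\linspan(\nabla\hat J(u_0),\dots,\nabla\hat J(u_{k-1}))$ for all $k$. This includes conjugate gradients and the Barzilai--Borwein method used as the benchmark in \cite{KV}. Each gradient costs one FOM state and one FOM adjoint solve, as does each step of Algorithm~\ref{alg}.

\begin{theorem}\label{thm:krylov}
There is $c>0$ such that, whenever $\beta n^{2/(d+2)}\ge1$, there are a problem in $\mathcal P$ and a control $u_0\ne\bar u$ for which every gradient method satisfies
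\[
|u_n-\bar u|\ge\Big(\frac c{\beta n^{2/(d+2)}}\Big)^n\Db(u_0).
\]
\end{theorem}

\begin{proof}
For an integer $m\ge1$ put $\mu=m^{2/d}$ and $L=\lceil\mu\rceil$. Take the smallest $m$ with $mL\ge n+1$. Then $mL\asymp n$ and $\mu\asymp n^{2/(d+2)}$. Let $H=U=\R^m$, $|\cdot|_V^2=\mu|\cdot|_H^2$, $A=\mu I$, $C=I$, $y_0=0$ and $y_d=0$. Thus $\bar u=0$.

The inverse of $\calT_\mu\calT_\mu^*$ is $-\partial_t^2+\mu^2$ with the boundary conditions $y(0)=0$ and $y'(T)+\mu y(T)=0$. Its eigenvalues are $\mu^2+\omega_l^2$ with $\omega_lT\in((l-\frac12)\pi,l\pi)$. For $L<l\le2L$, the numbers $x_l=\mu/(\mu^2+\omega_l^2)$ therefore satisfy $x_l\asymp1/\mu$ and $x_l/x_{l+1}\ge e^{c_0/L}$, where $c_0\in(0,1]$ depends only on $T$. Let
\[
B=\sqrt\mu\operatorname{diag}(b_0,\dots,b_{m-1}),\qquad b_j^2=e^{-c_0j/(mL)}.
\]
The problem belongs to $\mathcal P$. The $mL$ numbers $b_j^2x_l$ are eigenvalues of $G^*G$ in $(0,1/\mu]$, with mutual distances at least $h\gtrsim1/(\mu n)$. Select $n+1$ of them, $\lambda_0<\dots<\lambda_n$, and let $u_0$ be the sum of corresponding unit eigenvectors.

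Every gradient method gives $u_n=q(G^*G)u_0$ for a polynomial $q$ of degree at most $n$ with $q(-\beta)=1$. By Lagrange interpolation,
\[
1\le\max_i|q(\lambda_i)|\sum_{i=0}^n\frac{(\beta+1/\mu)^n}{h^n\,i!\,(n-i)!}\le|u_n|\,\big(c(1+\beta\mu)\big)^n.
\]
The claim follows because $\beta\mu\gtrsim1$ and $\Db(u_0)\le(1+(\beta\mu)^{-1})\sqrt{n+1}$.
\end{proof}

\section{Conclusion}

Under the eigenvalue growth condition (A3), adaptive POD optimization reaches the tolerance $\varepsilon$ with $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ full-order solves. For coefficients smooth in time, maximal POD rank and $0<\theta<\pi/2$, its exact worst-case exponent is $\min\{2/d,1-2\theta/\pi\}$. If $\theta<\pi d/(2d+4)$, this exceeds the exponent of every unpreconditioned gradient method. The lower bounds are worst-case statements, with examples that depend on $n$. All bounds count full-order solves and do not control the reduced dimensions. The exact exponent for coefficients that are only measurable in time remains open.

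\appendix
\section{Proof of Lemma~\ref{lem:sector}}\label{app}

\begin{proof}
Complexify $X$ and use the Hermitian part of $b$ as its inner product. Then $b(x,z)=\ip{(I+i\tan\Theta)x,z}$ for a self-adjoint operator $\Theta$ with $|\Theta|\le\vartheta$. Choose $\tau\in(2\vartheta/\pi,1-\gamma)$. On the strip $0\le\re\zeta\le1$ put
\[
M_\zeta=(\cos\Theta)^{-1}\exp(i\zeta\Theta/\tau),\qquad t=|\im\zeta|.
\]
The operator $M_\tau$ represents $b$. Since $\vartheta/\tau<\pi/2$, the spectral theorem gives
\[
|M_\zeta|\le\frac{e^{\pi t/2}}{\cos\vartheta},\qquad\re\ip{M_\zeta x,x}\ge\cos(\vartheta/\tau)\,e^{-\pi t/2}|x|^2.
\]
The Galerkin projections $P_k(\zeta)=(\Pi_{X_k}M_\zeta|_{X_k})^{-1}\Pi_{X_k}M_\zeta$ are therefore holomorphic near the strip, and $|P_k(\zeta)|\lesssim e^{\pi t}$.

Let $e_1,\dots,e_n$ be the leading right singular vectors of $K$, with $e_j=0$ once the rank is exhausted. Define
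\[
K_\zeta x=\Big(j^{-\frac{1-\zeta}{D(1-\tau)}}\ip{x,e_j}\Big)_{j=1}^n\in\mathbb C^n.
\]
Then
\begin{equation}\label{Ktau}
|Kx|^2\lesssim|K_\tau x|^2+n^{-2/D}|x|^2.
\end{equation}
For arbitrary unit vectors $x_1,\dots,x_n$ put
\[
z_k(\zeta)=(P_{k+1}(\zeta)-P_k(\zeta))x_k,\qquad F(\zeta)=e^{\zeta^2}\big(K_\zeta z_k(\zeta)\big)_{k=1}^n\in\mathbb C^{n^2}.
\]
The function $F$ is bounded and holomorphic on the strip. For $\re\zeta=1$ we have $|K_\zeta|\le1$, and so $|F(\zeta)|^2\lesssim n$.

For $\re\zeta=0$, the form $\ip{M_\zeta\,\cdot,\cdot}$ is an inner product in which the $P_k(\zeta)$ are nested orthogonal projections. The vectors $z_k(\zeta)$ are thus mutually orthogonal in this inner product, with squared lengths at most $|M_\zeta|$. Bessel's inequality, applied to $M_\zeta^{-1}e_j$, gives
\[
\sum_{k=1}^n|\ip{z_k(\zeta),e_j}|^2\le|M_\zeta|\,|M_\zeta^{-1}|\lesssim e^{\pi t}.
\]
Using $\gamma<2/D$ and $\gamma<1-\tau$, we obtain
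\[
|F(\zeta)|^2\lesssim\sum_{j=1}^nj^{-\frac2{D(1-\tau)}}\le\sum_{j=1}^nj^{-\frac\gamma{1-\tau}}\lesssim n^{1-\frac\gamma{1-\tau}}.
\]
The three-lines theorem yields $|F(\tau)|^2\lesssim n^\tau n^{1-\tau-\gamma}=n^{1-\gamma}$. By \eqref{Ktau},
\[
\sum_{k=1}^n|K(P_{k+1}-P_k)x_k|^2\lesssim n^{1-\gamma}+n^{1-2/D}\lesssim n^{1-\gamma}.
\]
Taking the supremum over $x_1,\dots,x_n$ completes the proof.
\end{proof}

\end{document}
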